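# A counting proof of the learning curve for minimum entropy queries in a large committee machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replica calculation by Sollich predicts that a large tree-committee machine trained on minimum entropy queries has generalization error $\epsilon_{\rm g}\propto\exp(-\frac12\alpha\ln2)$, where $\alpha$ is the number of examples per weight. We give a short rigorous proof, for the same algorithm and in the same limit, which confines $\epsilon_{\rm g}\exp(\frac12\alpha\ln 2)$ between two positive absolute constants for all $\alpha$. Instead of using replicas and saddle point equations, we compare the information delivered by the queries with the information needed to specify the teacher approximately. Exponential decay is also obtained for every finite size of the query committee.

&nbsp;

A learner who already predicts well gains little from a random example, whose label it could usually have guessed. It can do better by asking for labels of which it is uncertain. *Minimum entropy queries* take this as far as possible: they divide the remaining hypotheses into equal halves, so that every answer is worth one bit. The difficulty lies in showing that these bits are converted efficiently into a lower generalization error.

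Seung, Opper and Sompolinsky [1] introduced the query by committee algorithm for finding such queries, and analysed it for the perceptron by the replica method. Sollich [2] extended the analysis to the tree-committee machine (TCM) with many hidden units. He found $\epsilon_{\rm g}\propto\exp(-c\alpha)$ with $c=\frac12\ln2$, whereas random examples give $\epsilon_{\rm g}\propto1/\alpha$ [3]. His derivation assumes replica symmetry, self-averaging and symmetry between the hidden units. It also requires an identity for overlaps at different training times and the asymptotic solution of an integral equation. The closest rigorous work known to us is that of Freund, Seung, Shamir and Tishby [4], who deduce exponential decay for a committee of two from a lower bound on the information gain. Their rate involves the VC-dimension and does not determine $c$.

In this paper we obtain Sollich's law by counting. While the error is large, a good approximation to the teacher answers most queries correctly. The answers then cannot contain much more information than it takes to name that approximation, and since each answer contains nearly one bit, this stage must end quickly. The strategy of bounding the total information from both sides comes from Ref. [4]. We combine it with the covering argument for binary queries [5], standard ways of coding labels by a finite set of predictors [6], and the argument behind the "pinning lemma" [7]. Everything needed is proved below, apart from the central limit theorem, Sheppard's formula and elementary properties of martingales.

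A TCM with $N$ inputs and an odd number $K$ of hidden units splits its input $x$ and its weights $w$ into blocks $x_i,w_i\in\mathbb R^{N/K}$. Its output is

$$
y_w(x)=\operatorname{sgn}h_w(x),\qquad h_w(x)=\frac1{\sqrt K}\sum_{i=1}^K\operatorname{sgn}(w_i^{\rm T}x_i). \tag{1}
$$

Only directions matter, so we take all blocks to be unit vectors. Inputs and networks then both range over a product of $K$ spheres, of total dimension $M=N-K$. We write $P_0$ for the uniform probability measure on this space and $(f,g)=\int fg\,dP_0$.

A teacher $w^0$ is drawn from $P_0$ and gives the noise free answers $y^\mu=y_{w^0}(x^\mu)$. The networks consistent with the first $\mu$ examples $\Theta^{(\mu)}$ form the version space, whose $P_0$-measure we call $V_\mu$. Gibbs learning draws a student uniformly from this set, and $\langle\cdot\rangle_\mu$ denotes the average over independent students. Given $\Theta^{(\mu)}$ and the next query, the teacher is also uniform on the version space. With $m_\mu(x)=\langle y_w(x)\rangle_\mu$, the conditional probability of the answer $y^{\mu+1}$ is therefore

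$$
\frac{V_{\mu+1}}{V_\mu}=\frac{1+y^{\mu+1}m_\mu(x^{\mu+1})}{2}. \tag{2}
$$

The normalized average entropy after $p$ examples is $s=N^{-1}\,\mathbb E\ln V_p$.

Queries are selected as in Ref. [2]. At each step a committee of $2k$ independent students is drawn. Random inputs are then inspected until one falls in the set $T$ on which the committee is tied, $k$ votes against $k$. The query thus has distribution $P_0(\,\cdot\,|T)$ [8]. Minimum entropy queries correspond to $k\to\infty$, a limit which, as in the replica treatment, is taken after the thermodynamic one.

Let $\epsilon(v,w)=P_0(y_v\ne y_w)$, so that the average generalization error is $\epsilon_{\rm g}=\mathbb E\langle\epsilon(w,w^0)\rangle_p$. By the thermodynamic limit we mean any sequence with $K\to\infty$, $N/K\to\infty$ and $p/N\to\alpha$. No relative rate is imposed, so sending $N\to\infty$ first is covered. Note that $p/M\to\alpha$ as well. The symbols $o(\cdot)$ and $o_P(\cdot)$, the latter meaning "in probability", refer to this limit. We shall prove the following.

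*For every $\alpha>0$ and $k\ge1$, with $\eta=\frac2\pi\arcsin\frac1{k+1}$,*

$$
\tfrac16\,2^{-\alpha/2}-o(1)\;\le\;\epsilon_{\rm g}\;\le\;2^{11}\,2^{-\alpha/2+\eta\alpha}+o(1), \tag{3}
$$

$$
-\alpha\ln2-o(1)\;\le\; s\;\le\;-\alpha(\ln2-\eta)+o(1). \tag{4}
$$

*In particular, for $k\to\infty$ the entropy is $s=-\alpha\ln2$, and $\epsilon_{\rm g}$ lies within constant factors of $\exp(-\frac12\alpha\ln2)$. The two lower bounds hold for every method of choosing queries.*

We begin with the geometry of the space of networks. If $\theta_i$ is the angle between $v_i$ and $w_i$, the corresponding hidden units disagree with probability $\theta_i/\pi$. Hence

$$
\Delta(v,w):=1-(h_v,h_w)=\frac1K\sum_{i=1}^K\frac{2\theta_i}{\pi}
$$

is a metric. It equals $1-R_{\rm eff}$ in the notation of Ref. [2].

We use the central limit theorem in the following form. Take a fixed number of functions $K^{-1/2}\sum_i\phi_i(x_i)$, where the $\phi_i$ have mean zero, satisfy $|\phi_i|\le2$, and may depend on $K$. If the covariances of these functions converge as $K\to\infty$, then their joint distribution converges to the centred Gaussian with the limiting covariances. Sheppard's formula states that centred jointly Gaussian variables with correlation $r$ have opposite signs with probability $\pi^{-1}\arccos r$. Applying both facts along subsequences on which $\Delta=\Delta(v,w)$ converges, we recover the formula of Ref. [3], uniformly in $v$ and $w$:

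$$
\epsilon(v,w)=\frac{\arccos(1-\Delta)}{\pi}+o(1),\qquad
\frac{\sqrt{2\Delta}}{\pi}\le\frac{\arccos(1-\Delta)}{\pi}\le\sqrt{\frac\Delta2}. \tag{5}
$$

The balls of this metric satisfy, for $0<\delta\le1$,

$$
(\delta/2)^M\le P_0\{w:\Delta(v,w)\le\delta\}\le(5\delta)^M. \tag{6}
$$

To see this, put $d=N/K-1$. The variables $t_i=2\theta_i/\pi$ are independent, with density $J^{-1}\sin^{d-1}(\pi t/2)$ on $[0,2]$. Since $\sin(\pi t/2)\ge t$ on $[0,1]$, we have $2/d\le J\le2$, and $t_i\le\delta$ has probability at least $\delta^d/(2d)\ge(\delta/2)^d$. This gives the lower bound. The density is at most $\frac d2(\pi t/2)^{d-1}$, so integration and $d!\le d^d$ give $\mathbb E\,e^{-d\,t_i/\delta}\le(\pi\delta/2)^d$. By Markov's inequality, $\sum_it_i\le K\delta$ has probability at most $(e\pi\delta/2)^M$, which gives the upper bound.

The size of the version space will be measured by

$$
\Delta_\mu=\langle\Delta(w,w')\rangle_\mu=1-(\bar h_\mu,\bar h_\mu),\qquad \bar h_\mu=\langle h_w\rangle_\mu .
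$$

Because $\bar h_\mu(x)=\mathbb E[h_{w^0}(x)\,|\,\Theta^{(\mu)}]$ is a martingale, $\Delta_\mu$ is a supermartingale with values in $[0,1]$.

Our first step is a *counting inequality*, valid however the queries are chosen. Fix a network $v$ and numbers $b_\mu\ge0$. Let $I_\mu(v)=1$ if $y_v(x^{\mu+1})\neq y^{\mu+1}$, and $I_\mu(v)=0$ otherwise. One of the two possible answers agrees with $v$ and the other does not. By (2), the conditional mean of $(V_\mu/V_{\mu+1})e^{-b_\mu I_\mu(v)}$ is therefore at most $1+e^{-b_\mu}$. Iterating, we find for every $p$

$$
\mathbb E\Big[V_p^{-1}\exp\Big(-\sum_{\mu<p}b_\mu I_\mu(v)\Big)\Big]\le\prod_{\mu<p}(1+e^{-b_\mu}). \tag{7}
$$

With all $b_\mu=0$ this reads $\mathbb E\,V_p^{-1}\le2^p$, and Jensen's inequality gives the lower bound in (4). Now set $\ell_\mu=2^{-\mu/M}/12$. By (6), two students trained on $\mu$ examples lie within distance $2\ell_\mu$ of each other with overall probability at most

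$$
(10\ell_\mu)^M\,\mathbb E\,V_\mu^{-1}\le(5/6)^M .
$$

The teacher and a student have the same joint distribution as two students. Thus (5) gives $\epsilon_{\rm g}\ge2\sqrt{\ell_p}/\pi-o(1)$, which implies the lower bound in (3). Moreover, whenever $\Delta_\mu<\ell_\mu$, at least half of all pairs of students lie within distance $2\ell_\mu$. Consequently

$$
\Pr(\Delta_\mu<\ell_\mu\text{ for some }\mu<p)\le2p\,(5/6)^M\to0 . \tag{8}
$$

For the upper bound on $\epsilon_{\rm g}$ we apply (7) to an approximation of the teacher. Fix $\delta\in(0,1]$ and a maximal set of networks at mutual distances greater than $\delta$. The balls of radius $\delta/2$ around its members are disjoint, so by (6) it has at most $(4/\delta)^M$ members. Let $u$ be the member nearest to $w^0$. By maximality, $\Delta(u,w^0)\le\delta$. Apply Markov's inequality to (7) and sum over all members. With probability at least $1-(4/5)^M$, we obtain

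$$
-\ln V_p\le M\ln\frac5\delta+\sum_{\mu<p}\big[e^{-b_\mu}+b_\mu I_\mu(u)\big]. \tag{9}
$$

The information received is thus bounded by the cost of naming $u$ and listing its mistakes. It remains to show that query by committee makes the left side large and the mistakes rare.

Our second step shows that *the queries themselves suppress fluctuations of the overlaps*. This takes the place of the assumption of replica symmetry. Let $\kappa_\mu$ be the supremum over networks $v$ of the variance of $(h_v,h_w)$ when $w$ is drawn from the version space at step $\mu$. We claim that

$$
\frac1p\sum_{\mu<p}\mathbb E\,\kappa_\mu\to0 . \tag{10}
$$

Write $C_\mu(x,x')=\langle y_w(x)y_w(x')\rangle_\mu-m_\mu(x)m_\mu(x')$, and note that $C_\mu(x,x')^2\le1-m_\mu(x)^2$. Since $P_0(T)\le1$, the density of the next query with respect to $P_0$, given $\Theta^{(\mu)}$, is at least the probability that the committee ties at $x$. For every $x'$, that probability is

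$$
\binom{2k}{k}4^{-k}\,[1-m_\mu(x)^2]^k\ge4^{-k}\,C_\mu(x,x')^{2k}.
$$

Given also that the query is $x$, the product of $y^{\mu+1}$ and the increment $m_{\mu+1}(x')-m_\mu(x')$ has mean $C_\mu(x,x')$. The increment therefore has mean square at least $C_\mu(x,x')^2$. But $m_\mu(x')$ is a martingale in $[-1,1]$, so its mean square increments sum to at most one. Integrating over $x$ and $x'$ gives

$$
\sum_{\mu<p}\mathbb E\iint C_\mu^{\,2k+2}\,dP_0\,dP_0\le4^k .
$$

By Jensen's inequality, $p^{-1}\sum_{\mu<p}\mathbb E\iint|C_\mu|\to0$. For any $v$, the variance of $\epsilon(v,w)=\frac12[1-(y_v,y_w)]$ is at most $\frac14\iint|C_\mu|$. By (5), $(h_v,h_w)=\cos[\pi\epsilon(v,w)]+o(1)$ uniformly. Hence $\kappa_\mu\le\frac{\pi^2}4\iint|C_\mu|+o(1)$, and (10) follows.

Our third step is the analysis of *a single query*. At step $\mu$, let $w^1,\dots,w^{2k}$ be the committee and draw one spare student $w^{2k+1}$. Given $\Theta^{(\mu)}$, the networks $w^0,\dots,w^{2k+1}$ are independent and uniform on the version space. Consider the following functions of the input:

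$$
z=\bar h_\mu,\qquad e_a=h_{w^a}-z\quad(0\le a\le2k+1),\qquad \xi=h_u-h_{w^0}.
$$

They have the form required by the central limit theorem, and

$$
(e_a,e_a)=\Delta_\mu-2(e_a,z),\qquad(\xi,\xi)\le2\delta .
$$

Let $\rho_\mu$ be the largest absolute value among all $(e_a,z)$, all $(e_a,e_{a'})$ with $a\ne a'$, and all $(e_a,\xi)$ with $a\ge1$. If a network $v$ is conditionally independent of $w^a$, then $(e_a,h_v)$ has conditional mean square at most $\kappa_\mu$. Averaging over a student $v$ shows the same for $(e_a,z)$. Since $u$ is a function of $w^0$, each quantity in the definition of $\rho_\mu$ is one such term or a difference of two. Thus (10) gives

$$
\frac1p\sum_{\mu<p}\mathbb E\,\rho_\mu^2\to0 . \tag{11}
$$

We claim that for each $\gamma>0$ there is a $\rho>0$ such that, whenever $K>1/\rho$, $\rho_\mu<\rho$ and $\Delta_\mu\ge2^{-\alpha}/13$,

$$
\int y_{w^0}\,y_{w^{2k+1}}\,dP_0(\,\cdot\,|T)\le\eta+\gamma,\qquad
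P_0(y_u\ne y_{w^0}\,|\,T)\le\sqrt{2\delta/\Delta_\mu}+\gamma . \tag{12}
$$

If not, there is a sequence of counterexamples along which $K\to\infty$, $\rho_\mu\to0$, $\Delta_\mu\to\Delta_*>0$, and all covariances converge. The functions above then have a centred Gaussian limit, for which we keep the same letters. In this limit the $e_a$ have variance $\Delta_*$ and are independent of each other and of $z$. Furthermore, $(e_1,\dots,e_{2k})$ is independent of

$$
G=(z,e_0,e_{2k+1},\xi).
$$

Given $G$, a tie has probability proportional to $(1-m^2)^k>0$, where $m=\operatorname{erf}(z/\sqrt{2\Delta_*})$. All the fields $h_{w^a}$ and $h_u$ have variance one, so their limits are almost surely nonzero and the probabilities of their sign patterns converge. It therefore suffices to verify (12), with $\gamma=0$, in the Gaussian limit.

The number $m^2$ is the standard Gaussian measure of a centred square of half-width $|z|/\sqrt{\Delta_*}$. Polar coordinates give the classical formula [9]

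$$
1-m^2=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{z^2}{2\Delta_*\cos^2\varphi}\Big)\,d\varphi .
$$

Hence $(1-m^2)^k$ is a positive mixture of factors $\exp[-Az^2/(2\Delta_*)]$ with $A\ge k$. Reweighting by one such factor keeps $G$ centred and Gaussian. It leaves the distribution given $z$ unchanged, and it can only lower the variance of $z$, to a value at most $\Delta_*/k$. Conditionally on a tie, $G$ is thus a mixture of centred Gaussian vectors, in each of which

- $z$, $e_0$ and $e_{2k+1}$ are independent;
- $\operatorname{Var}z\le\Delta_*/k$ and $\operatorname{Var}e_0=\operatorname{Var}e_{2k+1}=\Delta_*$;
- $\operatorname{Var}\xi\le2\delta$.

We apply Sheppard's formula to each component. The fields $z+e_0$ and $z+e_{2k+1}$ have correlation at most $1/(k+1)$, so the product of their signs has mean at most $\eta$. This is the first bound in (12). For the second, put $t=\sqrt{2\delta/\Delta_*}$. We may assume $t<1$. The $L^2$ norm of $\xi$ is at most $t$ times that of $z+e_0$, so the angle between $z+e_0$ and $z+e_0+\xi$ is at most $\arcsin t$. Their signs therefore differ with probability at most $\pi^{-1}\arcsin t\le t$. This proves (12).

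We now sum over the queries. Averaged over the committee and the spare student, the left sides of (12) become the conditional means of $y^{\mu+1}m_\mu(x^{\mu+1})$ and of $I_\mu(u)$, given $w^0$ and $\Theta^{(\mu)}$. By (8) and (11), the expected number of steps at which the conditions for (12) fail is $o(M)$. The deviations from the conditional means are bounded martingale differences, whose sums have variance $O(M)$. Since $\gamma$ is arbitrary, we conclude, for any deterministic and uniformly bounded $b_\mu\ge0$, that

$$
\sum_{\mu<p}y^{\mu+1}m_\mu(x^{\mu+1})\le\eta p+o_P(M),\qquad
\sum_{\mu<p}b_\mu I_\mu(u)\le\sum_{\mu<p}b_\mu\sqrt{\frac{2\delta}{\Delta_\mu}}+o_P(M). \tag{13}
$$

By (2) and $\ln(1+t)\le t$, the first inequality gives $-\ln V_p\ge p(\ln2-\eta)-o_P(M)$. As $-\ln V_p\ge0$, taking expectations proves the upper bound in (4). Combining the same estimate with (9) and the second inequality in (13), we arrive at

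$$
\alpha(\ln2-\eta)\le\ln\frac5\delta+\frac1M\sum_{\mu<p}\Big[e^{-b_\mu}+b_\mu\sqrt{\frac{2\delta}{\Delta_\mu}}\,\Big]+o_P(1). \tag{14}
$$

The last step is a *choice of parameters*. Put $\beta=(1-2\eta)\alpha-22$, so that the upper bound in (3) reads $\epsilon_{\rm g}\le2^{-\beta/2}+o(1)$. This is trivial unless $\beta>0$. In that case take

$$
\lambda=\frac{2^{-\beta}}{12},\qquad\delta=\frac{e^{-8}\lambda}{2},\qquad b_\mu=4+\frac{\ln2}{2}\max\Big(\beta-\frac\mu M,\,0\Big).
$$

Let $B$ be the event that $\Delta_\mu\ge\max(\lambda,\ell_\mu)$ for all $\mu<p$. On $B$ we have $\sqrt{2\delta/\Delta_\mu}\le e^{-b_\mu}$, so the middle term on the right of (14) is at most

$$
\frac1M\sum_{\mu<p}(1+b_\mu)e^{-b_\mu}\le\frac2{\ln2}\int_4^\infty(1+b)e^{-b}\,db+5e^{-4}(\alpha-\beta)+o(1).
$$

The integral term equals $12e^{-4}/\ln2<0.32$, and $\ln(5/\delta)=\beta\ln2+8+\ln120$. On $B$, therefore, (14) implies

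$$
(\ln2-5e^{-4})(\alpha-\beta)\le\eta\alpha+13.11+o_P(1).
$$

The left side exceeds $0.6\,(2\eta\alpha+22)\ge\eta\alpha+13.2$. Hence $\Pr(B)\to0$. In view of (8), with probability tending to one there is a $\mu<p$ with $\Delta_\mu<\lambda$. Let $\tau$ be the first such step, or $\tau=p$ if there is none. Optional stopping of the supermartingale gives $\mathbb E\Delta_p\le\mathbb E\Delta_\tau\le\lambda+o(1)$. Finally, by (5) and Jensen's inequality,

$$
\epsilon_{\rm g}\le\sqrt{\mathbb E\Delta_p/2}+o(1)\le2^{-\beta/2}+o(1).
$$

This completes the proof of (3) and (4).

The proof accounts separately for the two factors in $c=\frac12\ln2$. Each query halves a volume in about $N$ dimensions, so distances in the version space shrink like $2^{-\alpha}$. By (5), the error of a large TCM scales as the square root of this distance, whereas that of a perceptron is linear in it. For $k\to\infty$, (3) and (4) also give $\ln\epsilon_{\rm g}=\frac12s+O(1)$, the relation between error and entropy found in Ref. [2].

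Two further conclusions follow from (3). No query algorithm, even one which minimizes the generalization error directly, can improve on minimum entropy queries by more than a constant factor. Nor is an infinite committee needed. Since $\eta\le1/(k+1)$, any $k\ge\alpha$ gives $\epsilon_{\rm g}\le2^{12}\,2^{-\alpha/2}+o(1)$, and a committee of two already gives $\epsilon_{\rm g}\le2^{11}\,2^{-\alpha/6}+o(1)$.

We have established the proportionality $\epsilon_{\rm g}\propto\exp(-\frac12\alpha\ln2)$ in the sense of a ratio bounded above and below. This fixes $c$ and excludes any power-law correction. The constants have not been optimized, and we neither show that the ratio converges nor derive the saddle point equation from which Ref. [2] computes the curve at finite $\alpha$. The crossover at finite $K$ and the constructive query algorithm, both also discussed there, are not treated here. Since (7)–(9) hold for arbitrary queries, extending (3) to the constructive algorithm would require only the two estimates (13). It would be interesting to know whether they can be obtained as simply for that algorithm, and whether a similar count applies to fully connected networks.

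---

[1] H. S. Seung, M. Opper and H. Sompolinsky, "Query by committee," in *Proceedings of the Fifth Annual Workshop on Computational Learning Theory* (1992), p. 287.

[2] P. Sollich, "Learning from minimum entropy queries in a large committee machine," Phys. Rev. E **53**, R2060 (1996); arXiv:adap-org/9604001.

[3] H. Schwarze and J. Hertz, "Statistical mechanics of learning in a large committee machine," in *Advances in Neural Information Processing Systems 5* (1993), p. 523.

[4] Y. Freund, H. S. Seung, E. Shamir and N. Tishby, "Information, prediction, and query by committee," in *Advances in Neural Information Processing Systems 5* (1993); "Selective sampling using the query by committee algorithm," Machine Learning **28**, 133 (1997).

[5] S. R. Kulkarni, S. K. Mitter and J. N. Tsitsiklis, "Active learning using arbitrary binary valued queries," Machine Learning **11**, 23 (1993).

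[6] For exponential weighting of mistakes, see N. Littlestone and M. K. Warmuth, Inf. Comput. **108**, 212 (1994). For bounds on cumulative information by coverings, see Y. Yang and A. Barron, Ann. Statist. **27**, 1564 (1999).

[7] A. Montanari, "Estimating random variables from random sparse observations," arXiv:0709.0145; P. Raghavendra and N. Tan, in *Proceedings of SODA* (2012). The variance form of the argument appears in B. Barak, P. Raghavendra and D. Steurer, in *Proceedings of FOCS* (2011). In our proof of (10), the answers to the queries play the role of the pinned variables.

[8] Almost surely $P_0(T)>0$. Indeed, within each hidden unit the committee members almost surely have distinct hyperplanes. Moving the blocks $x_i$ to $-x_i$ one after another, along generic half circles, changes the votes one at a time and reverses their sum. This sum is even, so it vanishes on a nonempty open set.

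[9] See, e.g., G. Pólya, "Remarks on computing the probability integral in one and two dimensions," in *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability* (1949), p. 63.
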